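# SHARP AND GAP-FREE CONVERGENCE BOUNDS FOR A PRECONDITIONED SUBSPACE EIGENSOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two non-asymptotic bounds for the unrestarted Generalized Davidson algorithm, aimed at the $p$th eigenvalue of a symmetric positive definite matrix. The preconditioners are symmetric positive definite, and are either fixed or of bounded total variation, with effective condition number $\kappa$. The first bound is a Chebyshev estimate that holds while the Ritz value lies in a gap of the spectrum. The second needs no gap and holds for every start. If $d$ eigenvalues lie below twice the initial $p$th Ritz value $\theta_1$, then at most $13\,d\sqrt\kappa\,\log(32\kappa\theta_1/(\lambda_1\eta))$ iterates have relative energy-norm residual at least $\eta\in(0,1]$. The first bound is sharp for a $p$-fold smallest eigenvalue and a $p$-dimensional starting space. The order $d\sqrt\kappa\log(1/\eta)$ of the second is optimal as $\eta\to0$, even for $p=1$.

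KEYWORDS: eigenvalue problems, convergence rate, Generalized Davidson, preconditioning

AMS CLASSIFICATIONS: 65F15, 65F08

## 1. Introduction

Davidson's method [4] and its generalization to arbitrary preconditioners [11] enlarge a search space by one preconditioned residual at a time. Convergence of the Generalized Davidson (GD) algorithm was established in [3]. Oliveira [13] estimated its speed for the smallest eigenvalue of a symmetric positive definite matrix $A$ and a fixed preconditioner $M$. Her bound on the asymptotic convergence factor of the eigenvector is

$$\frac{1-\xi}{1+\xi},\qquad \xi=\frac{1-\lambda_1/\lambda_2}{\kappa_2(MA)}, \tag{1.1}$$

where $\lambda_2$ is the second distinct eigenvalue. Thus accuracy $\eta$ ultimately costs $O(\xi^{-1}\log(1/\eta))$ iterations.

Later work has refined this estimate in two directions. Knyazev and Neymeyr [9] and Neymeyr [12] proved sharp one-step bounds for preconditioned gradient iterations. These hold between any two consecutive eigenvalues, but they are of steepest descent type and deteriorate with the gap. A weaker starting condition for a related iteration is given in [1].

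The second direction is acceleration. The closest work to ours is that of Ovtchinnikov [14], who showed that the growing subspace gives GD a Krylov-type acceleration near the wanted eigenpair. Golub and Ye [6] obtained a Chebyshev bound with higher-order remainder terms when the shift is frozen during each cycle. Shao, Chen and Bai [16] constructed a different eigensolver with a square-root rate, for starting Rayleigh quotients sufficiently close to $\lambda_1$. These accelerated estimates are local and involve a spectral gap.

Here we analyse GD itself, for every eigenvalue number $p$, with one residual per step and with a preconditioner that may depend on the shift.

Theorem 3.1 is a Chebyshev bound, with no remainder term, valid in every gap $(\lambda_d,\lambda_{d+1})$. For a simple $\lambda_p$ it replaces $\xi$ by $\sqrt\xi$ in (1.1), with the gap $1-\lambda_p/\lambda_{p+1}$, as soon as the $p$th Ritz value is below $\lambda_{p+1}$. The lower Ritz pairs need not be accurate. The theorem is a preconditioned counterpart of the Lanczos estimates in [15].

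Theorem 4.1 dispenses with both the gap and the closeness of the start. It bounds the number of iterates with residual at least $\eta$ by $O(d\sqrt\kappa\log(1/\eta))$, where $d$ counts the eigenvalues below a threshold and their spacing plays no role. It does not say which eigenvalue is approached from an arbitrary start, since the start could itself be an unwanted eigenvector.

Section 2 describes the algorithm and the hypothesis on the preconditioners. Section 3 proves the Chebyshev bound. Section 4 contains the gap-free bound and examples showing in what sense both bounds are optimal. Section 5 states the consequences and the limitations.

## 2. Generalized Davidson Algorithm

Let $A$ be symmetric positive definite. From now on its eigenvalues $\lambda_1\le\dots\le\lambda_n$ are counted with multiplicity, and $\phi_1,\dots,\phi_n$ are orthonormal eigenvectors. We write $X\le Y$ when $Y-X$ is positive semidefinite, and $\|x\|_X^2=x^TXx$. Arithmetic is exact.

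**ALGORITHM 1.** *Given a subspace $\mathcal V_1\ne\{0\}$ and an eigenvalue number $p$, for $k=1,2,\dots$ do:*

1. *Set $\ell=\min(\dim\mathcal V_k,p)$. Compute the $\ell$th smallest Ritz value $\theta_k$ of $A$ on $\mathcal V_k$ and a unit Ritz vector $u_k$.*
2. *Set $r_k=Au_k-\theta_ku_k$. If $r_k=0$, stop.*
3. *Set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{M_kr_k\}$, where $M_k$ is symmetric positive definite.*

With $\mathcal V_1=\operatorname{span}\{x_1\}$ this is the algorithm of [13]. Since $r_k\perp\mathcal V_k$ and $r_k^TM_kr_k>0$, each step raises the dimension by one. We discard at most $p-1$ initial steps and **assume that $\dim\mathcal V_1\ge p$**. The minimax principle then gives $\theta_1\ge\theta_2\ge\dots\ge\lambda_p$. Any later iteration may equally be called the first.

We measure residuals by

$$\rho_k=\|r_k\|_{A^{-1}}/\|u_k\|_A .$$

The number $\rho_k^2$ is a weighted mean of the numbers $(1-\theta_k/\lambda_l)^2$, so some eigenvalue satisfies $|1-\theta_k/\lambda_l|\le\rho_k$. Also $\|r_k\|_2\le\sqrt{\lambda_n\theta_k}\,\rho_k$.

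For positive definite $X$ and $Y$ let $\chi(X,Y)=\lambda_{\max}(X^{-1}Y)/\lambda_{\min}(X^{-1}Y)$. Our hypothesis on the preconditioners is

$$\chi(A^{-1},M_1)\prod_{k\ge2}\chi(M_{k-1},M_k)\le\kappa . \tag{2.1}$$

For a fixed $M$ this holds with $\kappa=\lambda_{\max}(MA)/\lambda_{\min}(MA)\le\kappa_2(MA)$.

Shift-dependent preconditioners are also covered. Let $M_k=(P-\theta_kI)^{-1}$, where $P$ is symmetric with smallest eigenvalue $\pi_1>\theta_1$. Davidson's choice is $P=\operatorname{diag}(A)$. Then $\chi(M_{k-1},M_k)\le(\pi_1-\theta_k)/(\pi_1-\theta_{k-1})$. The product telescopes, and we can take

$$\kappa=\chi(A^{-1},M_1)\,\frac{\pi_1-\lambda_p}{\pi_1-\theta_1}.$$

Some limit on the variation is to be expected, because unrestricted variation destroys acceleration even for linear systems [8].

The preconditioners enter the analysis only through the following lemma.

**LEMMA 2.1.** *Let $R=[r_i^TA^{-1}r_j]$ be the Gram matrix of the nonzero residuals. Under (2.1) there are numbers $\delta_k>0$ such that*

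$$\operatorname{diag}(\delta_k)\le R\le\kappa\operatorname{diag}(\delta_k).$$

*Proof.* Put $M_0=A^{-1}$ and $\chi_k=\chi(M_{k-1},M_k)$. Rescaling $M_k$ changes neither the iterates nor $\chi_k$, so we may assume $M_k\le M_{k-1}\le\chi_kM_k$. Let $\delta_k=r_k^TM_kr_k$.

Given coefficients $c_j$, put $s_k=\sum_{j\ge k}c_jr_j$. Since $M_kr_k\in\mathcal V_{k+1}$ and $s_{k+1}\perp\mathcal V_{k+1}$,

$$\|s_k\|_{M_k}^2=c_k^2\delta_k+\|s_{k+1}\|_{M_k}^2 .$$

The quantity $\|s_k\|_{M_{k-1}}^2$ lies between this number and $\chi_k$ times this number. Backward induction gives $\sum c_k^2\delta_k\le\|s_1\|_{A^{-1}}^2\le\kappa\sum c_k^2\delta_k$. □

## 3. Rate of Convergence for the Generalized Davidson Algorithm in a Spectral Gap

For $0<\xi<1$ write

$$\sigma(\xi)=\frac{1-\sqrt\xi}{1+\sqrt\xi}.$$

**THEOREM 3.1.** *Suppose that $A$ and the $M_k$ are symmetric positive definite, that (2.1) holds, and that $\lambda_d<\theta_N\le\theta_1<\lambda_{d+1}$. Put*

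$$e_l(\theta)=\frac{\theta-\lambda_l}{\lambda_{d+1}-\theta},\qquad \xi=\frac{1-\lambda_d/\lambda_{d+1}}{\kappa},\qquad\sigma=\sigma(\xi).$$

*Then*

$$\sum_{l=1}^d\operatorname{arccosh}\sqrt{\frac{e_l(\theta_1)}{e_l(\theta_N)}}\ \ge\ (N-d)\log\frac1\sigma . \tag{3.1}$$

*In particular, if $N\ge d$ and $\lambda_d$ has multiplicity $\nu$, then*

$$e_d(\theta_N)\le\frac{e_d(\theta_1)}{\cosh^2\big((N/d-1)\log(1/\sigma)\big)} \tag{3.2}$$

*and*

$$e_d(\theta_N)\le C\,\sigma^{2(N-d)/\nu}\,e_d(\theta_1),\qquad C^\nu=4^d\prod_{l\le d-\nu}\frac{e_l(\theta_1)}{e_l(\lambda_d)} . \tag{3.3}$$

The proof has two parts. We first show that a certain semiseparable matrix built from the Ritz values is spectrally equivalent to a diagonal matrix. We then show that such an equivalence forces the Ritz values to move. Both lemmas are stated in the generality needed in Section 4.

Select any $N$ iterations with nonzero residual, not necessarily consecutive, and relabel them $1,\dots,N$ in order. Lemma 2.1 remains true for the corresponding principal submatrix of $R$. Put $y_{jl}=\phi_l^Tu_j/\sqrt{\lambda_l}$, and for a function $f$ define

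$$K_l[f]=\big[\,y_{il}\,y_{jl}\,f(\theta_{\max(i,j)})\,\big]_{i,j=1}^N .$$

If $f$ is nonnegative and nondecreasing on $[\theta_N,\theta_1]$, then $[f(\theta_{\max(i,j)})]$ is a nonnegative combination of the matrices having ones in a leading square block and zeros elsewhere. It is therefore positive semidefinite, and so is $K_l[f]$.

**LEMMA 3.2.** *For $b>\theta_1$ let*

$$e_l^b(\theta)=\frac{\theta-\lambda_l}{b-\theta},\qquad D^b=\operatorname{diag}\Big(\frac{\delta_j}{\theta_j(b-\theta_j)}\Big).$$

*Then*

$$\frac1\kappa\sum_{\lambda_l<b}\Big(1-\frac{\lambda_l}{b}\Big)K_l[e_l^b]\ \le\ D^b\ \le\ \sum_{\lambda_l<b}K_l[e_l^b],\qquad D^b_{jj}\ge\frac{\rho_j^2}{\kappa(b-\theta_j)} . \tag{3.4}$$

*Proof.* For $i\le j$ we have $u_i\in\mathcal V_j$, and hence $u_i^TAu_j=\theta_ju_i^Tu_j$. This identity says that

$$\sum_{l=1}^n\lambda_lK_l[e_l^b]=0 . \tag{3.5}$$

It also gives, for $i\le j$,

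$$R_{ij}=\theta_i\big(\theta_ju_i^TA^{-1}u_j-u_i^Tu_j\big)=\theta_i\sum_{l=1}^ny_{il}y_{jl}(\theta_j-\lambda_l).$$

Let $\Phi$ be the symmetric matrix with entries

$$\Phi_{ij}=\frac1{\theta_i(b-\theta_j)}=\frac1{\theta_i\theta_j}\cdot\frac{\theta_j}{b-\theta_j}\qquad(i\le j).$$

It is positive semidefinite, because $\theta/(b-\theta)$ is positive and increasing. By the Schur product theorem, entrywise multiplication by $\Phi$ preserves the inequalities of Lemma 2.1. Using (3.5) we obtain

$$D^b\le\Phi\circ R=\sum_{l=1}^nK_l[e_l^b]=\sum_{l=1}^n\Big(1-\frac{\lambda_l}b\Big)K_l[e_l^b]\le\kappa D^b .$$

If $\lambda_l\ge b$, then $-e_l^b(\theta)=1+(\lambda_l-b)/(b-\theta)$ is positive and nondecreasing, so $K_l[e_l^b]\le0$. Dropping these terms increases the first sum and decreases the second. This proves the matrix inequalities. The last assertion follows from $\kappa\delta_j\ge R_{jj}=\theta_j\rho_j^2$. □

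The next lemma is related in spirit to the decay estimates for inverses of band matrices in [5]. Its proof applies Jensen's inequality to a determinant with a twisted boundary condition. That device is familiar from the Thouless formula and from transfer matrix theory [17, 10].

**LEMMA 3.3.** *Let $E_1\ge\dots\ge E_N$ be positive definite diagonal $d\times d$ matrices, let $y_1,\dots,y_N\in\mathbb R^d$, and put $K=[y_i^TE_{\max(i,j)}y_j]$. Let $D$ be positive definite and diagonal, and let $0<\xi<1$. If $N_0$ of the eigenvalues $\tau_1\ge\dots\ge\tau_N$ of $D^{-1}K$ lie in $[1,1/\xi]$, then*

$$(N_0-d)\log\frac1{\sigma(\xi)}\le\sum_{l=1}^d\operatorname{arccosh}\sqrt{\frac{(E_1)_{ll}}{(E_N)_{ll}}}+\sum_{\tau_i>1/\xi}\log\tau_i .$$

*Proof.* Put $E_{N+1}=0$. Let $F_j$ be the $Nd\times d$ matrix whose $k$th block is $(E_k-E_{k+1})^{1/2}$ for $k\ge j$ and zero for $k<j$. Then $F_i^TF_j=E_{\max(i,j)}$, so $K=X^TX$ with $X=[F_1y_1,\dots,F_Ny_N]$.

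Let $S=(E_1E_N^{-1})^{1/2}$ and $H=(E_1E_N)^{1/2}$. For complex $w\ne1$ with $|w|=1$ put $Q_w=F_1-wF_NS$. Then

$$\Sigma(w):=Q_w^*Q_w=2E_1-(w+w^{-1})H>0,\qquad X^TQ_w=Z_0-wZ_1,$$

where $Z_0$ has rows $y_j^TE_j$ and $Z_1$ has rows $y_j^TH$. Define

$$K_w=X^T\big(I-Q_w\Sigma(w)^{-1}Q_w^*\big)X .$$

The middle factor is an orthogonal projection of corank $d$. Hence $0\le K_w\le K$, and $K-K_w$ has rank at most $d$. The decreasingly ordered eigenvalues $\tau_i(w)$ of $D^{-1}K_w$ therefore satisfy

$$0\le\tau_i(w)\le\tau_i,\qquad \tau_i(w)\ge\tau_{i+d}\quad(i\le N-d). \tag{3.6}$$

In particular, at least $N_0-d$ of them lie in $[1,1/\xi]$.

Fix a real number $z$. Taking a Schur complement shows that

$$w^d\det\Sigma(w)\det(D-zK_w)=\det\begin{bmatrix}D-zK&Z_0-wZ_1\\ z(Z_1-wZ_0)^T&2wE_1-(w^2+1)H\end{bmatrix}.$$

The right side is a polynomial in $w$. Its value at $w=0$ is

$$\det(-H)\,\det\big(D-zK+zZ_0H^{-1}Z_1^T\big).$$

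The $(i,j)$ entry of $Z_0H^{-1}Z_1^T$ is $y_i^TE_iy_j$, which equals $K_{ij}$ when $i\ge j$. So the last matrix is triangular with the same diagonal as $D$. The value at $w=0$ is thus $\pm\det H\det D$, for every $z$.

Let $\langle\cdot\rangle$ denote the mean over $|w|=1$. For a polynomial $P$, Jensen's inequality gives $\log|P(0)|\le\langle\log|P|\rangle$. Moreover $\langle\log(2t-w-w^{-1})\rangle=\operatorname{arccosh}t$ for $t\ge1$. Since $H^{-1}\Sigma(w)=2S-(w+w^{-1})I$, we obtain

$$0\le\sum_{l=1}^d\operatorname{arccosh}S_{ll}+\Big\langle\sum_{i=1}^N\log|1-z\tau_i(w)|\Big\rangle . \tag{3.7}$$

Now set $z=1/t$ and integrate with respect to the arcsine probability measure $\mu$ on $1\le t\le1/\xi$. The integrand is bounded above, so the order of integration may be exchanged. We use the classical formulas

$$\int\log|t-\tau|\,d\mu(t)=\log\frac{\xi^{-1}-1}4\quad(1\le\tau\le1/\xi),\qquad\int\log t\,d\mu(t)=\log\frac{(1+\xi^{-1/2})^2}4 .$$

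They show that $\int\log|1-\tau/t|\,d\mu(t)=\log\sigma(\xi)$ for $\tau\in[1,1/\xi]$. The same integral is at most $0$ for $0\le\tau<1$, and at most $\log\tau$ for $\tau>1/\xi$, by pointwise bounds on the integrand. Inserting these facts and (3.6) into (3.7) proves the lemma. □

*Proof of Theorem 3.1.* The residuals $r_1,\dots,r_N$ are nonzero, because no $\theta_j$ is an eigenvalue. Take $b=\lambda_{d+1}$ and $K=\sum_{l\le d}K_l[e_l]$. This matrix has the form required in Lemma 3.3, with $E_j=\operatorname{diag}(e_1(\theta_j),\dots,e_d(\theta_j))$.

Lemma 3.2 gives $\xi K\le D^b\le K$. So all $N$ eigenvalues of $(D^b)^{-1}K$ lie in $[1,1/\xi]$, and (3.1) follows from Lemma 3.3.

The term $l=d$ is the largest in (3.1), which gives (3.2). Finally, $\operatorname{arccosh}t\le\log2t$ turns (3.1) into

$$\prod_{l\le d}e_l(\theta_N)\le4^d\sigma^{2(N-d)}\prod_{l\le d}e_l(\theta_1).$$

Since $e_l(\theta_N)\ge e_l(\lambda_d)>0$ for $l\le d-\nu$, this yields (3.3). □

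The main application is to the case $\lambda_p=\lambda_d$ with $\theta_1<\lambda_{d+1}$. The Ritz values cannot then fall below $\lambda_d$, so (3.2) and (3.3) hold at every iteration $N\ge d$. For $p=d=1$, with $T_m$ the Chebyshev polynomial, (3.2) reads

$$\frac{\theta_{m+1}-\lambda_1}{\lambda_2-\theta_{m+1}}\le T_m\Big(\frac{1+\xi}{1-\xi}\Big)^{-2}\,\frac{\theta_1-\lambda_1}{\lambda_2-\theta_1}.$$

The Ritz vectors are also controlled when $\lambda_p=\lambda_d$. If $p=1$, the squared sine of the angle between $u_k$ and the eigenspace is at most $(\theta_k-\lambda_1)/(\lambda_{d+1}-\lambda_1)\le e_d(\theta_k)$. For general $p$, all but at most $d-1$ of the iterates $j\ge k$ satisfy

$$\rho_j^2\le d\,\kappa\,(\lambda_{d+1}/\lambda_1)\,e_d(\theta_k). \tag{3.8}$$

To see this, apply Lemma 3.2 with $b=\lambda_{d+1}$ to any $d$ such iterates with nonzero residual, and write

$$e_l=e_l(\lambda_d)+\frac{b-\lambda_l}{b-\lambda_d}\,e_d .$$

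The constant terms contribute a matrix of rank at most $d-1$. The remaining terms contribute a positive semidefinite matrix of trace at most $d\,b\,e_d(\theta_k)/(\lambda_1(b-\lambda_d))$, because $\sum_ly_{jl}^2\le1/\lambda_1$. Testing (3.4) on a null vector of the first matrix shows that some $D^b_{jj}$ is at most this trace. The last inequality in (3.4) then gives (3.8) for that $j$.

## 4. Further bounds

Theorem 3.1 weakens when the gap is narrow, and it does not count iterations spent close to the ends of a gap. The next theorem covers the whole run and makes no assumption about the spacing of the eigenvalues. As in the theory of conjugate gradients [2], a few eigenvalues are treated as outliers at logarithmic cost. Here the outliers are controlled by the residual tolerance, so no gap appears even inside the logarithm.

**THEOREM 4.1.** *Suppose that:*

1. *$A$ and the $M_k$ are symmetric positive definite, and (2.1) holds.*
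2. *$\beta$ is any number larger than $\theta_1$, $g=1-\theta_1/\beta$, and $d$ is the number of eigenvalues of $A$ smaller than $\beta$.*

*Then, for every $p$, every starting space of dimension at least $p$, and every $0<\eta\le1$,*

$$\#\{k:\rho_k\ge\eta\}\le9\,d\,\sqrt{\frac\kappa g}\ \log\frac{8\kappa\beta}{g\lambda_1\eta}. \tag{4.1}$$

*Proof.* Select the $N$ iterations with $\rho_k\ge\eta$ and relabel them as in Section 3. Put $x=N/d$ and $s=\sqrt{\kappa/g}\ge1$. We may assume $x\ge3$, since otherwise (4.1) is immediate.

Let $b=(1-g/2)\beta$. For $\theta\le(1-g)\beta$, and so on the whole interval $[\theta_N,\theta_1]$,

$$b-\theta\ge g\beta/2,\qquad\beta-\theta\le2(b-\theta). \tag{4.2}$$

Define $f_l=e_l^b-e_l^b(\theta_N)$ if $\lambda_l<b$, and $f_l=0$ if $b\le\lambda_l<\beta$. Put

$$K_0=\sum_{l\le d}K_l[f_l],\qquad Y=\sum_{l\le d}K_l[\lambda_l/\beta],\qquad K=K_0+Y,\qquad D=D^\beta .$$

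Then $Y\ge0$ has rank at most $d$. The matrix $K$ has the form required in Lemma 3.3, with $(E_j)_{ll}=f_l(\theta_j)+\lambda_l/\beta$. We locate the eigenvalues $\tau_i$ of $D^{-1}K$.

By Lemma 3.2,

$$D\le D^b\le K_0+\sum_{\lambda_l<b}e_l^b(\theta_N)K_l[1].$$

The last sum has rank at most $d$, and $K_0\le K$. So at most $d$ of the $\tau_i$ are smaller than $1$.

For the other end of the spectrum consider, for $l\le d$,

$$h_l=\Big(1-\frac{\lambda_l}\beta\Big)e_l^\beta+\frac{\lambda_l}\beta-\frac g8f_l .$$

We have $h_l(\theta_N)\ge0$, because $f_l(\theta_N)=0$ and $e_l^\beta(\theta_N)\ge e_l^\beta(0)=-\lambda_l/\beta$. If $\lambda_l\ge b$, then $h_l$ is clearly increasing. If $\lambda_l<b$, then $1-\lambda_l/\beta>g/2$, and (4.2) gives

$$h_l'(\theta)=\Big(1-\frac{\lambda_l}\beta\Big)\frac{\beta-\lambda_l}{(\beta-\theta)^2}-\frac g8\,\frac{b-\lambda_l}{(b-\theta)^2}\ge0 .$$

Thus $K_l[h_l]\ge0$. Summing over $l\le d$ and using Lemma 3.2 at $\beta$, we find $(g/8)K_0\le\kappa D+Y$. With $\xi=1/(8s^2)$ this implies

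$$K\le\xi^{-1}D+(9/g)Y . \tag{4.3}$$

So at most $d$ of the $\tau_i$ exceed $1/\xi$, and $N_0\ge N-2d$ in Lemma 3.3.

It remains to bound the two sums in that lemma. We have $Y_{jj}\le1/\beta$, and $D_{jj}\ge\eta^2/(\kappa\beta)$ by (3.4). Hence the eigenvalues $t_1\ge t_2\ge\dots\ge0$ of $D^{-1}Y$ have sum at most $N\kappa/\eta^2$. By (4.3), $\tau_i\le8s^2+9t_i/g$. Concavity of the logarithm and $x\ge3$ now give

$$\sum_{\tau_i>1/\xi}\log\tau_i\le\sum_{i\le d}\log\Big(8s^2+\frac{9t_i}g\Big)\le d\log\frac{12s^2x}{\eta^2}.$$

For $\lambda_l<b$, (4.2) gives $f_l(\theta_1)\le(b-\lambda_l)/(b-\theta_1)\le2/g$. So for every $l\le d$,

$$\frac{(E_1)_{ll}}{(E_N)_{ll}}\le\frac{3\beta}{g\lambda_1},$$

and each inverse hyperbolic cosine is at most $\log(4s\beta/\lambda_1)$.

Finally, $\log(1/\sigma(\xi))\ge2\sqrt\xi=1/(\sqrt2\,s)$. Lemma 3.3, divided by $d$, therefore yields

$$\frac{x-3}{\sqrt2\,s}\le\log\frac{48\,s^3x\beta}{\lambda_1\eta^2}.$$

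Insert the inequality $\log x\le x/(2\sqrt2\,s)+\log(2\sqrt2\,s)-1$, and let $L=\log(8s^2\beta/(\lambda_1\eta))>2$. We obtain

$$x\le6+2\sqrt2\,s\log\frac{64s^4\beta}{\lambda_1\eta^2}\le6+4\sqrt2\,sL\le9sL . \qquad\square$$

The choice $\beta=2\theta_1$ gives the bound stated in the abstract:

$$\#\{k:\rho_k\ge\eta\}\le13\,d\sqrt\kappa\,\log\frac{32\kappa\theta_1}{\lambda_1\eta},\qquad d=\#\{l:\lambda_l<2\theta_1\}. \tag{4.4}$$

This also bounds the eigenvalue error when $\theta_1<\lambda_+$, where $\lambda_+$ is the next distinct eigenvalue above $\lambda_p$. From $(A-\lambda_pI)A^{-1}(A-\lambda_+I)\ge0$ we get

$$\rho_k^2=\theta_k\,u_k^TA^{-1}u_k-1\ge\frac{(\theta_k-\lambda_p)(\lambda_+-\theta_k)}{\lambda_p\lambda_+}. \tag{4.5}$$

So for $0<\epsilon\le1$, the number of iterates with $\theta_k\ge(1+\epsilon)\lambda_p$ is bounded by (4.4) with $\eta^2=\epsilon(1-\theta_1/\lambda_+)$. The distance to $\lambda_+$ enters only through a logarithm.

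One might expect the factor $d$ in (4.4) to be unnecessary when $p=1$. The next theorem shows that it is needed.

**THEOREM 4.2.** *Let $d\ge1$ and $\kappa\ge80$. For every sufficiently small $\eta>0$ there are symmetric positive definite $A$ and $M$, with $\chi(A^{-1},M)\le\kappa$, and a vector $x_1$ with the following properties. The eigenvalues of $A$ below $2\theta_1$ are $4,4^2,\dots,4^d$, all simple. Algorithm 1 with $p=1$, $M_k=M$ and $\mathcal V_1=\operatorname{span}\{x_1\}$ has*

$$\rho_k\ge\eta\qquad\text{for all }k\le\tfrac1{25}\,d\sqrt\kappa\,\log(1/\eta).$$

*Proof.* We construct the subspaces first and the preconditioner afterwards. Let $\beta=4^{d+1}$, $\kappa_0=\kappa/20$ and $q=\sigma(1/\kappa_0)$, and let $m$ be large. The matrix $A$ is a direct sum of $d$ blocks of order $m+2$, so $n=d(m+2)$.

Block $l$ has a unit eigenvector $\psi$ with eigenvalue $\alpha=4^l$, and orthonormal eigenvectors $\psi_0,\dots,\psi_m$ with eigenvalue $\beta$. Define $t_j$ by $1-\alpha/t_j=q^{2j}/2$ for $0\le j\le m$, and let $t_{m+1}=\alpha$. Put

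$$\epsilon_j=\frac{t_j-\alpha}{\beta-t_j},\qquad w_j=\psi+\sum_{k=j}^m\sqrt{\epsilon_k-\epsilon_{k+1}}\;\psi_k,\qquad s_j=(A-t_jI)w_j .$$

The vector $w_j$ has Rayleigh quotient $t_j\le2\alpha$. For $i\le j\le m$, direct calculation gives

$$w_i^Ts_j=0,\qquad s_i^TA^{-1}s_j=(\beta-t_i)(\beta-t_j)\,\epsilon_j\Big(\frac1\beta+\frac{\epsilon_i}\alpha\Big).$$

The ratio $\epsilon_j/(1/\beta+\epsilon_j/\alpha)$ is proportional to $1-\alpha/t_j$. So the normalized Gram matrix of $s_0,\dots,s_m$ in the $A^{-1}$ inner product is $[q^{|i-j|}]$. Its spectrum lies in the range of its Toeplitz symbol, which is $[\kappa_0^{-1/2},\kappa_0^{1/2}]$. For $j\le m$, the squared relative residual of $w_j$ is

$$\frac{(t_j-\alpha)(\beta-t_j)}{\alpha\beta}\in[q^{2j}/4,\,1].$$

In each block with $l<d$ we adjoin the vector $s_*=(A-4\alpha I)w_0$. If $\rho\le1$ is the relative residual of $w_0$, then

$$\|s_*\|_{A^{-1}}^2=(1+4\rho^2)\|w_0\|_A^2,\qquad|w_0^Ts_*|=\|w_0\|_A^2 .$$

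Since $w_0^Ts_j=0$ for all $j$, the $A^{-1}$-angle between $s_*$ and $\operatorname{span}\{s_j\}$ has cosine at most $2/\sqrt5$. Different blocks are orthogonal. Hence the normalized Gram matrix of all these $n-1$ vectors has its spectrum in

$$\big[(1-2/\sqrt5)\,\kappa_0^{-1/2},\ (1+2/\sqrt5)\,\kappa_0^{1/2}\big],$$

and its condition number is less than $18\kappa_0$.

We now couple the blocks, using superscripts for block numbers. Let $h=q^{2m}$, $x^{(0)}=0$ and $x^{(l)}=w_0^{(l)}+hx^{(l-1)}$. For $l=d,\dots,1$, and within each $l$ for $j=0,\dots,m+1$, form the space

$$(\text{all blocks with number}>l)\ \oplus\ \operatorname{span}\{\psi_0^{(l)},\dots,\psi_{j-1}^{(l)}\}\ \oplus\ \operatorname{span}\{w_j^{(l)}+hx^{(l-1)}\}.$$

In this order the spaces form a chain $\mathcal V_1\subset\dots\subset\mathcal V_n$ with $\dim\mathcal V_k=k$, starting from $x_1=x^{(d)}$. The first two summands are invariant under $A$, with eigenvalues at least $4^{l+1}$. The last vector is orthogonal to them and has Rayleigh quotient at most $2\cdot4^l$. It is therefore the lowest Ritz vector.

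Its residual is $s_j^{(l)}+O(h)$ if $j\le m$. It is $h\big(s_*^{(l-1)}+O(h)\big)$ if $j=m+1$ and $l>1$. The constants depend only on $d$. Consequently the normalized Gram matrix of $r_1,\dots,r_{n-1}$ differs from the one above by $O(mq^m)$ in norm. For large $m$ its condition number is at most $20\kappa_0=\kappa$. Also $\rho_k\ge c_dq^{2m}$ for all $k<n$, with $c_d>0$, and $4^d<2\theta_1\le\beta$.

Let the columns of $W$ be $r_1,\dots,r_{n-1}$ and one vector $A^{-1}$-orthogonal to them, all normalized in the $A^{-1}$-norm. Set $M=(WW^T)^{-1}$. The matrix $(MA)^{-1}$ is similar to $W^TA^{-1}W$, so $\chi(A^{-1},M)\le\kappa$. Moreover $W^TMW=I$.

Counting dimensions gives $\mathcal V_k=\{r_k,\dots,r_{n-1}\}^\perp$. Hence $Mr_k\in\mathcal V_{k+1}\setminus\mathcal V_k$, and Algorithm 1 generates exactly this chain.

Finally, choose the largest $m$ with $c_dq^{2m}\ge\eta$. Since $\kappa\ge80$, we have $2\log(1/q)\le20/\sqrt\kappa$. Therefore

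$$n-1\ge d(m+1)\ge\tfrac1{20}\,d\sqrt\kappa\,\log(c_d/\eta),$$

which proves the claim for small $\eta$. □

The constants of Theorem 3.1 cannot be improved in general either.

**THEOREM 4.3.** *Let $0<\alpha<\beta$, $\kappa\ge1$, $d\ge1$, $m\ge1$ and $N=d(m+1)$. There are problems with $\lambda_1=\dots=\lambda_d=\alpha$, $\lambda_{d+1}=\beta$, a fixed preconditioner satisfying (2.1), and $p=\dim\mathcal V_1=d$, for which the ratio of the two sides of (3.2) is arbitrarily close to $1$. The same holds for (3.1).*

*Proof.* First let $d=1$. Put $\xi=(1-\alpha/\beta)/\kappa$ and fix $\omega\in(\xi,1)$. Every $t\in[\xi,\omega]$ can be written as $t=\gamma(1-\alpha/a)$ with $a\ge\beta$ and $1/\kappa\le\gamma\le1$. Indeed, take $a=\beta$ if $t\le1-\alpha/\beta$, and $\gamma=1$ otherwise.

Do this at the $m+1$ extremal points of the Chebyshev polynomial of degree $m$ on $[\xi,\omega]$, obtaining pairs $(a_i,\gamma_i)$. Put $A'=\operatorname{diag}(a_i)$, $M'=\operatorname{diag}(\gamma_i/a_i)$ and $B=A'-\alpha I$. The spectrum of $M'B$ consists of those extremal points.

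For such a spectrum the conjugate gradient bound is attained [7]. That is, there is an initial error $v_0$ for which the errors $v_j$ of conjugate gradients for $B$, preconditioned by $M'$, satisfy

$$\|v_m\|_B=\|v_0\|_B\Big/T_m\Big(\frac{\omega+\xi}{\omega-\xi}\Big).$$

Take $A=\operatorname{diag}(\alpha,A')$, $M=\operatorname{diag}(1/\alpha,M')$ and $x_1=(1,hv_0)$. We claim that, as $h\to0$ and for $0\le j\le m$,

$$\theta_{j+1}-\alpha=h^2\big(\|v_j\|_B^2+o(1)\big),\qquad h^{-1}Mr_{j+1}\to(0,M'Bv_j),$$

where the Ritz vectors are taken with positive first component.

Suppose this holds for all smaller $j$. Then $\mathcal V_{j+1}$ is spanned by $x_1$ and by vectors tending to the independent vectors $(0,M'Bv_i)$, $i<j$. Since $\theta_{j+1}-\alpha\le\theta_1-\alpha=O(h^2)$, the Ritz vector has coefficients $O(h)$ on the latter vectors. After these coefficients are divided by $h$, the minimization of the Rayleigh quotient tends to the strictly convex problem that defines $v_j$. Thus $u_{j+1}=(1+o(1),\,h(v_j+o(1)))$, which proves the claim. Letting $h\to0$ and then $\omega\to1$ settles the case $d=1$.

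For general $d$, take the direct sum of $d$ copies with parameters $h(1+i\epsilon)$, $i=1,\dots,d$. Let $\mathcal V_1$ be spanned by their starting vectors. Each copy has exactly one Ritz value below $\beta$, and $\theta_k$ is the largest of these. An iteration advances only the copy to which $\theta_k$ belongs.

The numbers $\|v_j\|_B$ decrease strictly. So for small $\epsilon$, and then small $h$, the copies are served in turn. Hence $\theta_N$ is the Ritz value of one copy after $m$ steps, and the result follows from the case $d=1$ as $\epsilon\to0$. □

## 5. Conclusions

For a simple eigenvalue $\lambda_p$, once the $p$th Ritz value is below $\lambda_{p+1}$, its error is bounded by an explicit constant times $\sigma^{2k}$, where

$$\sigma=\frac{1-\sqrt\xi}{1+\sqrt\xi},\qquad\xi=\frac{1-\lambda_p/\lambda_{p+1}}\kappa .$$

From an arbitrary start, the asymptotic iteration count $O(\kappa\log(1/\eta)/(1-\lambda_1/\lambda_2))$ of [13] is replaced by the residual count (4.4). This count holds from the first step and contains no gap.

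The results carry over to a pencil with mass matrix $B$, on replacing $A$ by $B^{-1/2}AB^{-1/2}$ and $M$ by $B^{1/2}MB^{1/2}$. For conforming discretizations of a coercive elliptic problem, the discrete eigenvalues lie above the continuous ones. So if $\kappa$ and $\theta_1$ are bounded independently of the grid, then so is the right side of (4.4), however the eigenvalues cluster.

Two limitations remain. For a rough starting vector, $d$ may be comparable to $n$, and (4.4) becomes informative only when applied from a later iteration. For an eigenvalue of multiplicity $\nu$, the factor $\sigma^{2/\nu}$ is optimal when $p=d=\nu$, but we do not claim this for $p=1$. In that case, when $\nu$ is large, the steepest descent bounds of [13, 12] can be smaller.
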